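# Geometric Convergence of Online Natural Actor-Critic in Mean-Field Games with Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Online natural actor-critic (NAC) learns a mean-field game by taking one policy step per population step. Mao et al. (NeurIPS 2022) proved that, with linear function approximation, its averaged iterates approach the regularized Nash equilibrium with error $\widetilde O(T^{-1/5}+\varepsilon^{1/4})$, where $\varepsilon$ is the mean-squared approximation and estimation error. We prove that, under their assumptions, the last iterate of the same algorithm with constant step sizes has error $O(e^{-\Omega(T)}+\varepsilon^{1/2})$. The exponent of $\varepsilon$ is optimal. We also remove their concentrability condition on the learned policies, and replace contraction by exponential stability of the best-response flow, which is necessary for a uniform guarantee of this kind. The rate involves a leverage constant of the features that is always finite. Under bounded distribution mismatch this constant disappears, and the leading error term has no exponential dependence on the regularization level.

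## 1 Introduction

Mean-field games (MFGs) model a large population of interacting agents through one representative agent and a population distribution. Many learning algorithms freeze the population while they compute a best response. Online, or single-loop, algorithms let the two evolve together, so the policy must track a moving optimum.

Mao et al. [1] analyzed such an algorithm with log-linear policies. Under contraction and concentrability assumptions, their Theorem 1 bounds the distance from the averaged iterates to the regularized Nash equilibrium (NE) by

$$\widetilde O\Big(\frac{1}{\lambda T^{1/5}}+\sqrt{|\mathcal A|e^{1/\lambda}/\lambda}\;\varepsilon^{1/4}\Big),\tag{1}$$

where $\lambda$ is the regularization level. Both exponents reflect a mismatch in the proof. Population drift and oracle errors enter a KL potential at first order, and Pinsker's inequality then takes a square root. We remove this loss.

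**Contributions.** We improve (1) in three ways, without changing the updates.

1. *Rate.* The last iterate converges geometrically under the assumptions of [1]. Even the step sizes of [1] give $e^{-\Omega(T^{1/5})}$ in place of $T^{-1/5}$.
2. *Error floor.* The floor falls from $\varepsilon^{1/4}$ to $\varepsilon^{1/2}$. Under bounded coverage its leading term is of order $\sqrt\varepsilon/\lambda$, and an example attains this order.
3. *Assumptions.* The learned policies need no coverage condition, and the game need not be contractive. We characterize the stability condition that takes the place of contraction.

**Related Work.** The closest results are [1] and the $\widetilde O(T^{-1/5})$ bound of Xie et al. [2], from which we take the device of tracking a KL divergence to the current best response. For a fixed MDP, geometric convergence of regularized natural policy gradient is due to Cen et al. [3] in the tabular case and Cayci et al. [4] with linear features.

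Geometric rates for MFGs are known in other settings. Yardim et al. [5] treat tabular mirror ascent under strong regularization, computing the stationary population after each policy step. The results of [6, 7] concern finite-horizon monotone games, and Zhou et al. [8] study a continuous-time actor-critic flow. None of these covers discrete online updates with a misspecified policy class.

Zhang et al. [9] and Zeng et al. [10] obtain polynomial rates for single-loop methods from one sample path, including some non-contractive games. They also estimate the population, whereas we keep the oracle model of [1]. Stability of a limiting differential equation is a classical hypothesis for asymptotic two-timescale convergence [11], used for MFGs in [12]. Our use of it is non-asymptotic.

## 2 Preliminaries

Let $\mathcal S$ be a finite or countable state space, $\mathcal A$ a finite action space, $\gamma\in(0,1)$ a discount factor and $\rho$ an initial distribution. A mean-field state $\mu\in\mathcal P(\mathcal S)$ determines an MDP with rewards $r(s,a,\mu)\in[0,1]$ and transitions $P(\cdot|s,a,\mu)$. The visitation distribution of a policy $\pi$ is $d^\pi_\mu(s)=(1-\gamma)\sum_{j\ge0}\gamma^j\mathbb P(s_j=s)$, with $s_0\sim\rho$.

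**Entropy Regularization.** For $\lambda>0$, set

$$V^\pi_\mu(s)=\mathbb E\Big[\sum_{j\ge0}\gamma^j\big(r(s_j,a_j,\mu)-\lambda\log\pi(a_j|s_j)\big)\,\Big|\,s_0=s\Big],$$

$$Q^\pi_\mu(s,a)=r(s,a,\mu)+\gamma\,\mathbb E_{s'\sim P(\cdot|s,a,\mu)}V^\pi_\mu(s').$$

The advantage is $A^\pi_\mu(s,a)=Q^\pi_\mu(s,a)-\langle\pi(\cdot|s),Q^\pi_\mu(s,\cdot)\rangle$.

**Policy Parameterization.** Given features $\phi_{s,a}\in\mathbb R^d$ with $\|\phi_{s,a}\|_2\le1$, let $\pi_\theta(a|s)\propto\exp(\theta^\top\phi_{s,a})$.

**Single-agent Policy Optimization.** Write $V^\star_\mu,Q^\star_\mu$ for the optimal values. The optimal policy $\Gamma_1(\mu)=\pi^\star_\mu$ satisfies $\lambda\log\pi^\star_\mu=Q^\star_\mu-V^\star_\mu$ (see [3]). It need not be log-linear.

**Mean-field Dynamics.** Let $\Gamma_2(\pi,\mu)=\sum_{s,a}\mu(s)\pi(a|s)P(\cdot|s,a,\mu)$ and $\Lambda(\mu)=\Gamma_2(\Gamma_1(\mu),\mu)$.

**Definition 1.** *A regularized NE is a pair $(\pi^\star,\mu^\star)$ with $\pi^\star=\Gamma_1(\mu^\star)$ and $\mu^\star=\Lambda(\mu^\star)$.*

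Fix such a pair, and let $d^\star=d^{\pi^\star}_{\mu^\star}$. As in [1], policies are compared by $D(\pi,\pi')=\mathbb E_{s\sim d^\star}\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1$.

## 3 Natural Actor-Critic for MFGs with Function Approximation

We recall the algorithm of [1], writing $\pi_t=\pi_{\theta_t}$. Expectations in this section are over $s\sim d^{\pi_t}_{\mu_t}$ and $a\sim\pi_t(\cdot|s)$.

> **Algorithm 1 (Online NAC [1]).** Start from any $\mu_0$ and $\theta_0=0$. For $t=0,1,\dots$:
>
> 1. **Policy evaluation.** Obtain $\hat Q_t$ with $\mathbb E(\hat Q_t-Q^{\pi_t}_{\mu_t})^2\le\varepsilon_{\rm critic}$. Set $\hat A_t=\hat Q_t-\langle\pi_t,\hat Q_t\rangle$.
> 2. **Gradient estimation.** Obtain $\hat w_t$ in the ball $\|w\|_2\le R$ that minimizes $\mathbb E(w^\top\nabla_\theta\log\pi_t-\hat A_t)^2$ over that ball to within $\varepsilon_{\rm actor}$.
> 3. **Mean-field update.** $\mu_{t+1}=(1-\beta)\mu_t+\beta\,\Gamma_2(\pi_t,\mu_t)$.
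> 4. **Policy update.** $\theta_{t+1}=\theta_t+\eta(\hat w_t-\lambda\theta_t)$.

Put $\alpha=\eta\lambda$ and $\varepsilon=\varepsilon_{\rm approx}+\varepsilon_{\rm actor}+\varepsilon_{\rm critic}$, where

$$\varepsilon_{\rm approx}=\sup_t\min_{\|w\|_2\le R}\mathbb E\big(w^\top\nabla_\theta\log\pi_t-A^{\pi_t}_{\mu_t}\big)^2 .$$

## 4 Convergence Analysis

Let $\pi^\star_t=\Gamma_1(\mu_t)$ and $d^\star_t=d^{\pi^\star_t}_{\mu_t}$. We bound the last-iterate error

$$\mathcal E_T=D(\pi_T,\pi^\star)+\|\mu_T-\mu^\star\|_1 .$$

Our potential is built from $\mathcal N(q,p)=\mathrm{TV}(q,p)+\mathrm{KL}(q\|p)$, where $\mathrm{TV}(q,p)=\frac12\|q-p\|_1$. It controls the $\ell_1$ distance without a square root, and it contracts along the updates. All proofs appear in the appendices.

**Lemma 1.** *(First-order policy improvement). Let $p,q$ be positive distributions on $\mathcal A$, let $G\ge0$ be a function on $\mathcal A$, and let $\alpha\in[0,1]$. If $p^+\propto p^{1-\alpha}(qe^{-G})^\alpha$, then*

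$$\mathcal N(q,p^+)\le(1-\alpha)\,\mathcal N(q,p)+\alpha\langle q,G\rangle .$$

The next three assumptions come from [1].

**Assumption 1.** *For all $\mu,\mu'$, $\|d^{\pi^\star_\mu}_\mu-d^{\pi^\star_{\mu'}}_{\mu'}\|_1\le d_0\|\mu-\mu'\|_1$.*

**Assumption 2.** *For all $t$, $d^\star_t\le C_1d^\star$ and $\sum_{s:d^\star(s)>0}d^\star(s)^2/d^\star_t(s)\le C_2^2$.*

**Assumption 3.** *For all $\pi,\pi',\mu,\mu'$,*

$$D(\Gamma_1(\mu),\Gamma_1(\mu'))\le d_1\|\mu-\mu'\|_1,\qquad \|\Gamma_2(\pi,\mu)-\Gamma_2(\pi',\mu')\|_1\le d_2D(\pi,\pi')+d_3\|\mu-\mu'\|_1 .$$

Mao et al. additionally require

$$\sup_t\sum_s\frac{d^\star_t(s)^2}{d^{\pi_t}_{\mu_t}(s)}\le C_3^2\qquad\text{and}\qquad\bar d=1-d_1d_2-d_3>0.\tag{2}$$

We drop the first condition and weaken the second. Let $\Psi_\tau(\mu)$ solve the best-response flow $\dot\nu=\Lambda(\nu)-\nu$ from $\nu(0)=\mu$. Equivalently,

$$\Psi_\tau(\mu)=e^{-\tau}\mu+\int_0^\tau e^{y-\tau}\Lambda(\Psi_y(\mu))\,dy.\tag{3}$$

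Since $\Lambda$ is $(d_1d_2+d_3)$-Lipschitz, Picard iteration gives a unique solution in $\mathcal P(\mathcal S)$.

**Assumption 4.** *(Stability). There are $C_0\ge1$ and $c\in(0,1]$ such that $\|\Psi_\tau(\mu)-\mu^\star\|_1\le C_0e^{-c\tau}\|\mu-\mu^\star\|_1$ for all $\mu$ and $\tau\ge0$.*

If $\bar d>0$, Grönwall's inequality applied to (3) gives Assumption 4 with $C_0=1$ and $c=\bar d$.

To describe the features, let $\bar\phi_{s,a}=\phi_{s,a}-|\mathcal A|^{-1}\sum_{a'}\phi_{s,a'}$ and $\Sigma=\mathbb E_{s\sim d^\star,\,a\sim{\rm Unif}}[\bar\phi_{s,a}\bar\phi_{s,a}^\top]$. Define the leverage constant

$$\kappa=\max\Big\{1,\ \sup_{s,a:\,d^\star(s)>0}\bar\phi_{s,a}^\top\Sigma^\dagger\bar\phi_{s,a}\Big\}.$$

It is at most $\max\{1,4\|\Sigma^\dagger\|\}$, so **it is finite for every feature map**, even when $\Sigma$ is singular. Set

$$H=\frac2{1-\gamma},\qquad B=\max\Big\{1,\frac{H(1+2R)}\lambda\Big\},\qquad K=4\kappa^2C_2^2e^{2R/\lambda},$$

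$$L=1+d_1d_2+d_3,\qquad L_0=2B(1+d_0+C_1d_1),\qquad M=C_0^{1+2L/c},\qquad C_g=\frac{M(1+d_2)}c .$$

The errors enter through

$$\delta=\min\{B,\sqrt{6\varepsilon}/\lambda\},\qquad\omega=e^{2HB}\delta^2 .$$

If the first condition in (2) holds, every statement remains valid with the smaller value $\omega=\min\{e^{2HB}\delta^2,\ 4C_3\sqrt{|\mathcal A|}\,e^{R/\lambda}\delta\}$.

**Theorem 1.** *Suppose Assumptions 1–4 hold. Take $(n,\chi,b)$ from any applicable row:*

| | Further condition | $n$ | $\chi$ | $b$ |
|---|---|---|---|---|
| (a) | none | $\lceil H^2B+H\log(8HBK)\rceil$ | $4C_2K$ | $2C_2\sqrt\omega$ |
| (b) | $d^\star\le C_\infty d^\star_t$ for all $t$ | as in (a) | $2C_\infty$ | $0$ |
| (c) | $d^\star\le C_\rho\,\rho$ | $HC_1C_\rho$ | $HC_\rho$ | $0$ |

*Let $\zeta=11nHB$, $J=5\chi\zeta L_0$ and $\mathcal F=31\chi(\delta+\zeta\omega)+b$. If*

$$0<\alpha\le\frac1{44H^2B^2},\qquad0<\beta\le\frac{\alpha}{128\,C_gL^2J},\tag{4}$$

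*then for every $T\ge0$ Algorithm 1 satisfies*

$$\mathcal E_T\le\big(J+6C_0(1+d_1)\big)\,e^{-c\beta T/8}+38(1+d_1)\,C_g\,\mathcal F.\tag{5}$$

*In particular, under the hypotheses of [1, Theorem 1], step sizes independent of $T$ and $\varepsilon$ give $\mathcal E_T=O(e^{-\Omega(T)}+\sqrt\varepsilon)$.*

The choice $\alpha\asymp T^{-2/5}$, $\beta\asymp T^{-4/5}$ of [1] satisfies (4) for large $T$ and gives the rate $e^{-\Omega(T^{1/5})}$. The choice $\alpha=1/\log T$, $\beta=1/\log^2T$ needs no problem constants and gives $e^{-\Omega(T/\log^2T)}$ for large $T$. With constant steps, reaching error $x$ takes $O(\log(1/x))$ iterations at $\varepsilon\asymp x^2$, whereas (1) asks for $\widetilde O(x^{-5})$ iterations at $\varepsilon\asymp x^4$.

The constants differ between the rows. In (a), the required $1/\beta$ is polynomial in $\kappa$ and exponential in $R/\lambda$, and the coefficient of $\sqrt\varepsilon$ is exponential in $HB$. In (b), with the constants of the assumptions fixed, $1/\beta$ is polynomial in $H,R,1/\lambda$ and logarithmic in $\kappa$. The floor is then

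$$O\big((1+d_1)C_gC_\infty\sqrt\varepsilon/\lambda\big)+O(\varepsilon),$$

with an absolute constant in the first term. Exponential factors multiply only the second term. Row (c) has the same features and does not involve $\kappa$, $d$, $|\mathcal S|$ or $|\mathcal A|$.

Assumption 4 cannot be weakened if convergence is to be uniform over small population steps.

**Proposition 1.** *Let $\varepsilon=0$, let Assumptions 1–3 hold with the same constants for all runs, and fix $\alpha$ as in (4). Then Assumption 4 holds if and only if there are $C,c',\beta_0>0$ such that*

$$\|\mu_t-\mu^\star\|_1\le Ce^{-c'\beta t}\big(\|\mu_0-\mu^\star\|_1+\beta\big)\quad\text{for all }\mu_0,\ t\ge0,\ \beta\in(0,\beta_0].$$

## 5 Examples

### 5.1 A Load-Balancing Game without Contraction

Agents choose between two servers. Let $\mathcal S=\mathcal A=\{0,1\}$, let the next state equal the action, and set $r(s,a,\mu)=1-\mu(s)$. Take $\rho$ uniform, $\phi_{s,a}=a$ and $R=1$, and write $x=\mu(1)$.

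Both $\pi_\theta$ and $\pi^\star_\mu$ ignore the state. Every such policy has $Q(s,1)-Q(s,0)=\gamma(1-2x)$. Hence $\varepsilon_{\rm approx}=0$, and

$$\Lambda(x)=\big(1+e^{\gamma(2x-1)/\lambda}\big)^{-1}.$$

The slope at the equilibrium $x=\frac12$ is $-\gamma/(2\lambda)$. For $\lambda<\gamma/2$, the equilibrium repels fixed-point iteration and (2) fails.

Since $\Lambda$ is decreasing, the flow satisfies $\frac{d}{d\tau}(x-\frac12)^2\le-2(x-\frac12)^2$. Thus Assumption 4 holds with $C_0=c=1$. The distribution $d^\star$ is uniform, and we may take

$$d_0=d_1=\frac\gamma{2\lambda},\quad d_2=C_1=2,\quad d_3=C_\rho=1,\quad C_2^2=\frac1{1-\gamma}.$$

Theorem 1(c) gives geometric convergence for every $\lambda>0$, with $1/\beta$ polynomial in $1/\lambda$.

### 5.2 Tightness of the Error Floor

Take one state, actions $a=\pm1$, $\phi_a=a$, $R=1$ and $r(a)=\frac12+a\sqrt\varepsilon$, where $\varepsilon\le\frac14$. Let the critic be exact. At the uniform policy the regression loss is $(w-\sqrt\varepsilon)^2$, so $\hat w_t=0$ is a valid output with $\varepsilon_{\rm actor}=\varepsilon$. The policy then stays uniform for all step sizes, and

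$$\mathcal E_T=\tanh(\sqrt\varepsilon/\lambda)\quad\text{for all }T.$$

Here $C_\infty=1$ and $(1+d_1)C_g=O(1)$. The leading term in Theorem 1(b) is therefore attained up to an absolute constant as $\varepsilon\to0$.

## 6 Concluding Remarks

Online NAC converges geometrically to within $O(\sqrt\varepsilon)$ of the regularized NE when Assumptions 1–3 hold and the best-response flow is exponentially stable. We do not claim that the dependence of the rate on $\kappa$, $\lambda$ or the horizon is optimal. Like [1], the result assumes exact access to $\Gamma_2$. Replacing that operator by samples on a large state space is a natural next step.

## A Technical Lemmas

For a function on $\mathcal A$, let $\operatorname{osc}f=\max f-\min f$. Pinsker's inequality gives

$$|\langle q-p,f\rangle|\le\operatorname{osc}(f)\sqrt{\mathrm{KL}(q\|p)/2}.\tag{6}$$

We use $H\ge2$ and $B\ge1$ throughout. Write $m_t=\|\mu_{t+1}-\mu_t\|_1$ and $D_t=D(\pi_t,\pi^\star_t)$.

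**Lemma 2.** *(Ranges). If $\alpha\le1$, then for all $t$, $\mu$ and states:*

1. *$\log\pi_t$ and $\hat w_t^\top\phi/\lambda$ have oscillation at most $2R/\lambda\le B/2$.*
2. *$Q^{\pi_t}_\mu/\lambda$ and $Q^\star_\mu/\lambda$ have oscillation at most $B/2$, and $0\le(V^\star_\mu-V^{\pi_t}_\mu)/\lambda\le B/2$.*
3. *$|\log(\pi^\star_\mu/\pi_t)|\le B$.*

*Proof.* As observed in [4], the update $\theta_{t+1}=(1-\alpha)\theta_t+\alpha\hat w_t/\lambda$ preserves $\|\theta_t\|_2\le R/\lambda$. This proves part 1.

The entropy of $\pi_t(\cdot|s)$ is therefore at least $\log|\mathcal A|-2R/\lambda$. So $V^{\pi_t}_\mu$ and $V^\star_\mu$ both take values in $(1-\gamma)^{-1}(\lambda\log|\mathcal A|+[-2R,1])$. Both Q-functions have oscillation at most $1+\gamma\frac{1+2R}{1-\gamma}\le\frac{1+2R}{1-\gamma}$. This proves part 2.

Finally, $\log(\pi^\star_\mu/\pi_t)$ has oscillation at most $B$, a nonnegative maximum and a nonpositive minimum. ∎

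**Lemma 3.** *(Change of measure). Let $k=\mathrm{KL}(q\|p)$ and $|f|\le F$.*

1. *$|\mathbb E_qf-\mathbb E_pf|\le Fk+2\sqrt{k\,\mathbb E_pf^2}$.*
2. *If $f\ge0$, then $\mathbb E_qf\le2\mathbb E_pf+2Fk$ and $\mathbb E_pf\le2\mathbb E_qf+2Fk$.*
3. *If $\mathbb E_pf=0$ and $x>0$, then $\mathbb E_qf\le k/x+e^{xF}\,\mathbb E_pf^2/(xF^2)$.*

*Proof.* Recall that $\sum(\sqrt q-\sqrt p)^2\le k$. For part 1, write $q-p=(\sqrt q-\sqrt p)^2+2\sqrt p(\sqrt q-\sqrt p)$ and apply Cauchy–Schwarz. For part 2, use $q\le2p+2(\sqrt q-\sqrt p)^2$ and its symmetric version. For part 3, combine the Donsker–Varadhan inequality $x\mathbb E_qf\le k+\log\mathbb E_pe^{xf}$ with $e^{xf}\le1+xf+e^{xF}f^2/F^2$. ∎

The next construction is a classical converse Lyapunov argument [13].

**Lemma 4.** *Under Assumptions 3 and 4, there is an $M$-Lipschitz function $W$ with $\|\mu-\mu^\star\|_1\le W(\mu)\le C_0\|\mu-\mu^\star\|_1$ such that, for $0<\beta\le c/(4ML^2)$,*

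$$W\big((1-\beta)\mu+\beta\Lambda(\mu)\big)\le(1-c\beta/4)\,W(\mu).$$

*Proof.* Let $W(\mu)=\sup_{\tau\ge0}e^{c\tau/2}\|\Psi_\tau(\mu)-\mu^\star\|_1$. The two-sided bound is immediate. By Assumption 4, the supremum can be restricted to $\tau\le\tau_0=(2/c)\log C_0$. The field $\Lambda-\mathrm{id}$ is $L$-Lipschitz, so $W$ has Lipschitz constant $e^{(L+c/2)\tau_0}=M$.

The semigroup property gives $W(\Psi_\beta(\mu))\le e^{-c\beta/2}W(\mu)$. The flow from $\mu$ has speed at most $LW(\mu)$, so

$$\|\Psi_\beta(\mu)-(1-\beta)\mu-\beta\Lambda(\mu)\|_1\le L^2\beta^2W(\mu)/2 .$$

Finally, $e^{-c\beta/2}\le1-3c\beta/8$ and $ML^2\beta^2/2\le c\beta/8$. ∎

**Lemma 5.** *(From tracking to convergence). Suppose Assumptions 3 and 4 hold, and let $J\ge1$, $\mathcal F\ge0$ be any constants. Suppose a sequence $Y_t$ satisfies*

$$D_t\le Y_t,\qquad Y_0\le J+\mathcal F,\qquad Y_{t+1}\le(1-\tfrac\alpha4)Y_t+Jm_t+\tfrac\alpha4\mathcal F.\tag{7}$$

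*Then (4) implies (5).*

*Proof.* Let $W_t=W(\mu_t)$. Since $\|\Gamma_2(\pi_t,\mu_t)-\Lambda(\mu_t)\|_1\le d_2Y_t$, Lemma 4 gives

$$m_t\le\beta(LW_t+d_2Y_t),\qquad W_{t+1}\le(1-c\beta/4)W_t+M\beta d_2Y_t .$$

Put $\psi=16M(1+d_2)\beta/\alpha$, $Z_t=W_t+\psi Y_t$ and $\vartheta=1-c\beta/8$. Then $M\beta d_2\le\psi\alpha/16$, and (4) gives

$$\psi JL\le\frac c8,\qquad J\beta d_2\le\frac\alpha{128},\qquad J\beta L\le\frac{\alpha}{128C_g},\qquad\vartheta\ge1-\frac\alpha{10}.$$

Consequently,

$$Z_{t+1}\le\vartheta W_t+\Big(1-\frac\alpha4+\frac\alpha{16}+\frac\alpha{128}\Big)\psi Y_t+\frac{\psi\alpha}4\mathcal F\le\vartheta Z_t+4c\beta C_g\mathcal F .$$

Hence $Z_t\le\vartheta^tZ_0+32C_g\mathcal F$. Using this bound for $W_t$ in (7) yields

$$Y_{t+1}\le(1-\tfrac\alpha5)Y_t+\tfrac\alpha{128}\vartheta^tZ_0+\tfrac\alpha2\mathcal F .$$

By induction, $Y_t\le(Y_0+Z_0)\vartheta^t+3\mathcal F$.

Since $\psi\le1/(8J)$, we have $Z_0\le3C_0+\mathcal F$. Therefore

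$$Z_t\le3C_0\vartheta^t+33C_g\mathcal F,\qquad Y_t\le(J+3C_0)\vartheta^t+5\mathcal F .$$

Assumption 3 gives $\mathcal E_t\le Y_t+(1+d_1)Z_t$, which proves (5). ∎

## B Proofs for Section 4

### B.1 Proof for Lemma 1

We first show that $\mathcal N(q,\cdot)$ is convex along geometric mixtures. For positive distributions $p_0,p_1$, let

$$g=p_0^{1-\alpha}p_1^\alpha,\qquad z=\sum_ag(a)\le1,\qquad p_\alpha=g/z,\qquad\bar p=(1-\alpha)p_0+\alpha p_1 .$$

Both $p_\alpha$ and $\bar p$ dominate $g$. Thus $\mathrm{TV}(p_\alpha,\bar p)\le1-z\le-\log z$, and

$$\mathrm{TV}(q,p_\alpha)\le(1-\alpha)\mathrm{TV}(q,p_0)+\alpha\mathrm{TV}(q,p_1)-\log z .$$

Expanding the logarithm gives the standard identity (see [14])

$$\mathrm{KL}(q\|p_\alpha)=(1-\alpha)\mathrm{KL}(q\|p_0)+\alpha\mathrm{KL}(q\|p_1)+\log z .$$

Adding the two displays cancels $\log z$ and proves convexity.

Now take $p_0=p$ and $p_1=qe^{-G}/z'$, with normalizer $z'\le1$. Both $q$ and $p_1$ dominate $qe^{-G}$, so $\mathrm{TV}(q,p_1)\le-\log z'$. Also $\mathrm{KL}(q\|p_1)=\langle q,G\rangle+\log z'$. Hence $\mathcal N(q,p_1)\le\langle q,G\rangle$. ∎

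### B.2 Estimates at a Single Iteration

Fix $t$. Let $\mathbb E_t$ denote expectation under $d^\star_t\otimes\pi_t$, and $\mathbb E^\star_t$ expectation under $d^\star_t\otimes\pi^\star_t$. They agree on functions of the state. Let $\|\cdot\|$ be the $L^2(d^\star_t)$ norm, and let $P_\star$ be the state kernel of $\pi^\star_t$ under $\mu_t$. Inner products are over actions at a fixed state. Define

$$k(s)=\mathrm{KL}\big(\pi^\star_t(\cdot|s)\|\pi_t(\cdot|s)\big),\qquad\sigma_t=\mathbb E_tk,\qquad N_t=\mathbb E_t\,\mathcal N(\pi^\star_t,\pi_t),$$

$$\Delta=\frac{V^\star_{\mu_t}-V^{\pi_t}_{\mu_t}}\lambda,\qquad G=\frac{Q^\star_{\mu_t}-Q^{\pi_t}_{\mu_t}}\lambda,\qquad h=\Delta-\gamma P_\star\Delta,$$

$$\ell=\log\frac{\pi^\star_t}{\pi_t},\qquad v=\ell-G,\qquad\xi=\frac{\hat w_t^\top\nabla_\theta\log\pi_t-A^{\pi_t}_{\mu_t}}\lambda,\qquad u=v+\xi .$$

Here $v$ is the exact update direction and $\xi$ is the error. Indeed, $v=(Q^{\pi_t}_{\mu_t}-V^\star_{\mu_t})/\lambda-\log\pi_t$ and $\nabla_\theta\log\pi_t=\phi-\langle\pi_t,\phi\rangle$. So $u$ equals $(\hat w_t/\lambda-\theta_t)^\top\phi$ plus a function of the state, and

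$$\pi_{t+1}\propto\pi_te^{\alpha u}.$$

By Lemma 2, each of $u,v,\xi$ has oscillation at most $B$, and $0\le G\le B/2$, $|v|\le3B/2$. Since $\langle\pi_t,\xi\rangle=0$, also $|\xi|\le B$.

We have $\langle\pi_t,v\rangle=-\Delta$ and $\langle\pi^\star_t,G\rangle=\gamma P_\star\Delta$. Together with $d^\star_t=(1-\gamma)\rho+\gamma d^\star_tP_\star$, these give the regularized form of the performance difference identity [15]:

$$\langle\pi^\star_t-\pi_t,v\rangle=k+h,\qquad\mathbb E_th=(1-\gamma)\,\mathbb E_\rho\Delta\ge0.\tag{8}$$

Because $\gamma d^\star_tP_\star\le d^\star_t$, the operator $\gamma P_\star$ has norm at most $1$ on $L^1(d^\star_t)$. By Jensen's inequality, it has norm at most $\sqrt\gamma$ on $L^2(d^\star_t)$.

**Lemma 6.** *(Value gap). With $h_+=\max\{h,0\}$, and for every integer $j\ge1$,*

$$\mathbb E_tv^2\le5H^2B^2\sigma_t,\qquad\mathbb E_th_+\le6HB\sigma_t,\qquad\mathbb E_t\Delta\le HB\big(6j\sigma_t+e^{-j/H}\sqrt{\sigma_t}\big).$$

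*Proof.* By (6) and (8), $h_+\le B\sqrt{k/2}$. Since $0\le\Delta\le h_++\gamma P_\star\Delta$ and $(1-\sqrt\gamma)^{-1}\le H$,

$$\|\Delta\|^2\le H^2B^2\sigma_t/2 .$$

Since $G(s,a)=\gamma\,\mathbb E[\Delta(s')|s,a]$, Jensen's inequality gives $\mathbb E^\star_tG^2\le\|\Delta\|^2$. Lemma 3(2) then gives $\mathbb E_tG^2\le(H^2+\frac12)B^2\sigma_t$.

For $x\ge-B$,

$$xe^x-e^x+1=x^2\int_0^1ye^{xy}dy\ge x^2\int_0^{1/B}ye^{-By}dy\ge\frac{x^2}{4B^2}.$$

Taking $x=\ell$ and averaging gives $\mathbb E_t\ell^2\le4B^2\sigma_t$. Hence $\mathbb E_tv^2\le(2H^2+9)B^2\sigma_t\le5H^2B^2\sigma_t$.

By (8), Lemma 3(1) and Cauchy–Schwarz,

$$\mathbb E_th_+\le\tfrac32B\sigma_t+2\sqrt{\sigma_t\,\mathbb E_tv^2}\le6HB\sigma_t .$$

Finally, $\Delta\le\sum_{i<j}(\gamma P_\star)^ih_++(\gamma P_\star)^j\Delta$. Bound the sum in $L^1$ and the remainder in $L^2$, and use $\gamma^{j/2}\le e^{-j/H}$. ∎

**Lemma 7.** *(Oracle errors).*

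$$\mathbb E_t|\xi|\le2\delta+HB\sigma_t,\qquad\mathbb E_t\xi^2\le2\delta^2+HB^2\sigma_t,\qquad-\mathbb E^\star_t\xi\le\frac{\sigma_t+\omega}4 .$$

*Proof.* Let $p=d^{\pi_t}_{\mu_t}\otimes\pi_t$. Centering does not increase the $L^2(p)$ norm, so $\hat A_t$ is within $\sqrt{\varepsilon_{\rm critic}}$ of $A^{\pi_t}_{\mu_t}$. Comparing $\hat w_t$ with the best approximant of $A^{\pi_t}_{\mu_t}$ gives

$$\lambda\sqrt{\mathbb E_p\xi^2}\le\sqrt{\varepsilon_{\rm approx}}+\sqrt{\varepsilon_{\rm actor}}+2\sqrt{\varepsilon_{\rm critic}}\le\sqrt{6\varepsilon}.$$

As $|\xi|\le B$, we obtain $\mathbb E_p\xi^2\le\delta^2$.

Joint convexity, data processing and the chain rule for trajectories give

$$\mathrm{KL}(d^\star_t\|d^{\pi_t}_{\mu_t})\le\mathrm{KL}(d^\star_t\otimes\pi^\star_t\|p)\le(1-\gamma)\sum_{j\ge0}\gamma^j\sum_{i\le j}\rho P_\star^ik=\frac{H\sigma_t}2 .$$

The first two claims follow from Lemma 3(2) with $q=d^\star_t\otimes\pi_t$. The third follows from Lemma 3(3) with $q=d^\star_t\otimes\pi^\star_t$, $f=-\xi$, $F=B$ and $x=2H$.

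If the first condition in (2) holds, Cauchy–Schwarz and $\pi_t\ge e^{-2R/\lambda}/|\mathcal A|$ also give $|\mathbb E^\star_t\xi|\le C_3\sqrt{|\mathcal A|}e^{R/\lambda}\delta$. This covers the smaller value of $\omega$. ∎

Combining (8) and Lemma 7,

$$\mathbb E_t\langle\pi^\star_t-\pi_t,u\rangle\ge\tfrac34\sigma_t-\tfrac14\omega.\tag{9}$$

The next lemma reverses Pinsker's inequality up to error terms. It is the only step that uses the finite dimension of the features.

**Lemma 8.** *Let $X_t=\mathbb E_t\Delta+3\,\mathbb E_t|\xi|$. Then*

$$\sqrt{\sigma_t}\le K(2N_t+X_t)+\sqrt\omega,\tag{10}$$

*and in each case of Theorem 1,*

$$X_t+\sigma_t/4\le N_t/2+\zeta\sigma_t+7\delta.\tag{11}$$

*Proof.* Let $U=\sup_{s:d^\star(s)>0}\operatorname{osc}u(s,\cdot)$. By (6), (9) and $d^\star_t\le C_1d^\star$,

$$\tfrac34\sigma_t-\tfrac14\omega\le U\sqrt{\sigma_t/2}\le\tfrac14\sigma_t+\tfrac12U^2 .$$

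Hence $\sqrt{\sigma_t}\le U+\sqrt\omega$.

Let $f(s)$ be the variance of $u(s,\cdot)$ under uniform actions, and put $x=\hat w_t/\lambda-\theta_t$. Then $\mathbb E_{d^\star}f=x^\top\Sigma x$. When $d^\star(s)>0$, the vector $\bar\phi_{s,a}$ lies in the range of $\Sigma$, so $(x^\top\bar\phi_{s,a})^2\le\kappa\,x^\top\Sigma x$. By Assumption 2,

$$U^2\le4\kappa\,\mathbb E_{d^\star}f\le4\kappa C_2\|f\| .$$

On the same states, $f\le U^2/4$ and $f\le U\,\mathbb E_{\rm Unif}|u|\le Ue^{2R/\lambda}\langle\pi_t,|u|\rangle$. Multiplying these two bounds gives $\|f\|^2\le\frac14U^3e^{2R/\lambda}\,\mathbb E_t|u|$. Therefore $U\le K\,\mathbb E_t|u|$.

Since $\pi_t\ell_+\le(\pi^\star_t-\pi_t)_+$,

$$\langle\pi_t,|v|\rangle\le2\langle\pi_t,\ell_+\rangle+\langle\pi_t,G-\ell\rangle\le2\,\mathrm{TV}(\pi^\star_t,\pi_t)+\Delta .$$

Thus $\mathbb E_t|u|\le2N_t+X_t$, which proves (10).

In cases (a) and (b), Lemmas 6 and 7 give

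$$X_t\le9nHB\sigma_t+HBe^{-n/H}\sqrt{\sigma_t}+6\delta .$$

The choice of $n$ ensures $HBe^{-n/H}\le e^{-HB}/(8K)$. By (10), $K\ge1$ and $\sqrt\omega\le e^{HB}\delta$, the middle term is at most $(2N_t+X_t+\delta)/8$. Rearranging,

$$X_t\le\tfrac27N_t+\tfrac{72}7nHB\sigma_t+7\delta,$$

which implies (11).

In case (c), $d^\star_t\le C_1C_\rho\,\rho$. By (8) and Lemma 6, $\mathbb E_t\Delta\le\frac n2\mathbb E_th\le3nHB\sigma_t$. Hence $X_t\le6nHB\sigma_t+6\delta$, which again implies (11). ∎

### B.3 Recursive Relationships of the Potentials

**Lemma 9.** *Under Assumptions 1–3 and the bound on $\alpha$ in (4),*

$$\sigma_{t+1}\le(1-\tfrac\alpha2)\sigma_t+\tfrac\alpha2\omega+L_0m_t,\tag{12}$$

$$N_{t+1}\le(1-\tfrac\alpha2)N_t+\alpha\big(\zeta\sigma_t+7\delta+\tfrac14\omega\big)+L_0m_t.\tag{13}$$

*Proof.* We first hold $\pi^\star_t$ and $d^\star_t$ fixed, and then account for their drift.

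*The KL step.* At each state,

$$\mathrm{KL}(\pi^\star_t\|\pi_{t+1})=k-\alpha\langle\pi^\star_t-\pi_t,u\rangle+\log\big\langle\pi_t,e^{\alpha(u-\langle\pi_t,u\rangle)}\big\rangle .$$

Since $\alpha B\le1$ and $e^x\le1+x+x^2$ for $x\le1$, the last term is at most $\alpha^2\langle\pi_t,u^2\rangle$. Lemmas 6 and 7, with $\delta^2\le B\omega$, give

$$\mathbb E_tu^2\le11H^2B^2\sigma_t+4B\omega .$$

So $\alpha^2\mathbb E_tu^2\le\alpha(\sigma_t+\omega)/4$, and (9) yields

$$\mathbb E_t\mathrm{KL}(\pi^\star_t\|\pi_{t+1})\le(1-\tfrac\alpha2)\sigma_t+\tfrac\alpha2\omega.\tag{14}$$

*The $\mathcal N$ step.* For $y\in[0,1]$, let $p_y\propto\pi_te^{\alpha(v+y\xi)}$, so that $p_1=\pi_{t+1}$. Lemma 1 gives

$$\mathcal N(\pi^\star_t,p_0)\le(1-\alpha)\,\mathcal N(\pi^\star_t,\pi_t)+\alpha\gamma P_\star\Delta .$$

Along this path, $\partial_yp_y=\alpha p_y(\xi-\langle p_y,\xi\rangle)$. Hence

$$\tfrac12\|\partial_yp_y\|_1\le\alpha\langle p_y,|\xi|\rangle,\qquad\partial_y\mathrm{KL}(\pi^\star_t\|p_y)=\alpha\langle p_y-\pi^\star_t,\xi\rangle .$$

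The function $v+y\xi$ is a convex combination of $v$ and $u$, so $p_y\le e^{\alpha B}\pi_t\le\frac32\pi_t$. Integrating in $y$,

$$\mathcal N(\pi^\star_t,p_1)\le\mathcal N(\pi^\star_t,p_0)+3\alpha\langle\pi_t,|\xi|\rangle-\alpha\langle\pi^\star_t,\xi\rangle .$$

Averaging over $d^\star_t$, and using Lemma 7 and then (11),

$$\begin{aligned}\mathbb E_t\,\mathcal N(\pi^\star_t,\pi_{t+1})&\le(1-\alpha)N_t+\alpha\big(X_t+\tfrac14\sigma_t+\tfrac14\omega\big)\\&\le(1-\tfrac\alpha2)N_t+\alpha\big(\zeta\sigma_t+7\delta+\tfrac14\omega\big).\end{aligned}\tag{15}$$

*The drift.* This step follows [1, 2]. On the segment from $\pi^\star_t(\cdot|s)$ to $\pi^\star_{t+1}(\cdot|s)$, every $q$ satisfies $|\log(q/\pi_{t+1})|\le B$. On that segment, both $q\mapsto\mathrm{KL}(q\|\pi_{t+1})$ and $q\mapsto\mathcal N(q,\pi_{t+1})$ are therefore bounded by $2B$ and $2B$-Lipschitz in $\ell_1$.

Replacing $d^\star_t$ by $d^\star_{t+1}$ in (14) or (15) costs at most $2Bd_0m_t$. Then replacing $\pi^\star_t$ by $\pi^\star_{t+1}$ costs at most $2BC_1D(\pi^\star_t,\pi^\star_{t+1})\le2BC_1d_1m_t$. The total is at most $L_0m_t$. ∎

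### B.4 Proof for Theorem 1

Let $\Phi_t=N_t+4\zeta\sigma_t$. Adding $4\zeta$ times (12) to (13) gives

$$\Phi_{t+1}\le(1-\tfrac\alpha4)\Phi_t+\alpha(7\delta+3\zeta\omega)+5\zeta L_0m_t.\tag{16}$$

Set $Y_t=\chi(\Phi_t+3\delta)+b$. We verify the three conditions in (7).

In case (a), Assumption 2 and Pinsker's inequality give $D_t\le C_2\sqrt{2\sigma_t}$. By (10) and (11),

$$D_t\le\sqrt2\,C_2\Big(K\big(\tfrac52N_t+\zeta\sigma_t+7\delta\big)+\sqrt\omega\Big)\le Y_t .$$

In case (b), $D_t\le2C_\infty N_t\le Y_t$. In case (c), $d^\star_t\ge(1-\gamma)\rho$, so the same argument applies with $C_\infty=HC_\rho/2$.

Next, $N_0\le2B$ and $\sigma_0\le B$ give $\chi\Phi_0\le J$, and hence $Y_0\le J+\mathcal F$.

Finally, (16) gives

$$Y_{t+1}\le(1-\tfrac\alpha4)Y_t+Jm_t+\tfrac\alpha4\big(31\chi\delta+12\chi\zeta\omega+b\big),$$

and the last bracket is at most $\mathcal F$. Lemma 5 now proves (5).

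For the final assertion, the hypotheses of [1] imply Assumptions 1–4, so case (a) applies. Since $\sqrt\omega\le e^{HB}\delta$ and $\delta\le B$, we have $\mathcal F=O(\delta)=O(\sqrt\varepsilon)$. ∎

### B.5 Proof for Proposition 1

Suppose Assumption 4 holds. With $\mathcal F=0$, the proof of Lemma 5 gives

$$\|\mu_t-\mu^\star\|_1\le\vartheta^tZ_0\le e^{-c\beta t/8}\big(C_0\|\mu_0-\mu^\star\|_1+\psi J\big),$$

and $\psi J=O(\beta)$.

For the converse, note that (12) does not use Assumption 4. Since $m_t\le2\beta$, it gives $\sigma_t\le B(1-\alpha/2)^t+4L_0\beta/\alpha$. Fix $\tau\ge0$. From $D_t\le C_2\sqrt{2\sigma_t}$ we get $\beta\sum_{t\le\tau/\beta}D_t=O(\sqrt\beta)$.

The flow has speed at most $2$, so $x_t=\|\mu_t-\Psi_{\beta t}(\mu_0)\|_1$ satisfies

$$x_0=0,\qquad x_{t+1}\le(1+L\beta)x_t+L\beta^2+\beta d_2D_t .$$

By the discrete Grönwall inequality, $\mu_{\lfloor\tau/\beta\rfloor}\to\Psi_\tau(\mu_0)$ as $\beta\to0$. Passing to the limit in the assumed bound gives

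$$\|\Psi_\tau(\mu_0)-\mu^\star\|_1\le Ce^{-c'\tau}\|\mu_0-\mu^\star\|_1 .$$

This is Assumption 4 with $C_0=\max\{C,1\}$ and $c=\min\{c',1\}$. ∎
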